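# Almost Every Decision Tree Exhibits the Greediness Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Top-$k$ algorithm of Blanc, Lange, Pabbaraju, Sullivan, Tan, and Tiwari searches over the $k$ best splits at each node of a decision tree. Their greediness hierarchy theorem shows that one more choice can raise accuracy from chance to nearly perfect, using a different hand-built distribution for each $k$. We ask what a choice is worth on a *typical* target: a random depth-$h$ decision tree on distinct, uniformly distributed features, with noiseless labels.

This one distribution separates Top-$(k+1)$ from Top-$k$ for every sufficiently large constant $k$. At a suitable depth budget, the former has accuracy $1-o(1)$ and the latter $\frac12+o(1)$. We also find the exchange rate between choices and depth: Top-$k$ fails at depth $(1+0.479/\sqrt k)h$ and succeeds at depth $(1+0.480/\sqrt k)h$. Finally, on the order of $h^2$ choices are necessary and sufficient to make the excess depth bounded.

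## 1 Introduction

Greedy learners such as ID3 and CART commit to the feature with the highest impurity gain. Top-$k$ [BLP+23] tries each of the $k$ highest-scoring features, recurses, and keeps the most accurate result. For constant $k$, its running time is polynomial in the size of the data and of a complete tree of the allowed depth.

Blanc et al. prove that Top-$(k+1)$ can be far more accurate than Top-$k$. Their distribution hides a parity behind exactly $k$ decoy features, whose scores come from label noise. They regard this as unnatural, and give a monotone construction with a larger gap between the numbers of choices. That construction also tunes a block of decoys to the algorithm.

Their experiments show something else. On a single dataset, accuracy improves over many values of $k$, with diminishing returns. This suggests a question:

> *Does the greediness hierarchy occur on targets that were not designed to produce it? If so, what is each additional choice worth?*

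### 1.1 Our contributions

#### 1.1.1 Random decision trees

**Definition 1 (Random tree).** Let $T$ be a complete binary tree of depth $h$ whose internal nodes query distinct features among $x_1,\dots,x_d$. Give its leaves independent uniform labels in $\{\pm1\}$, and let $f$ be the function it computes. Examples are pairs $(x,f(x))$ with $x$ uniform in $\{\pm1\}^d$.

If the features at the nodes are themselves drawn at random and $d\ge5^h$, they are distinct with probability $1-o(1)$. Our results therefore describe almost every complete tree of depth $h\le\log_5d$.

We allow any continuous, strictly concave impurity function and any tie-breaking. Top-$k$ **succeeds** at depth budget $D$ if, given a sufficiently large sample, its test accuracy is $1-o(1)$ with probability $1-o(1)$ over $f$ and the sample. It **fails** if the same holds with accuracy at most $\frac12+o(1)$. Limits are as $h\to\infty$. For entropy and Gini impurity, $2^{O(h+D)}\log d$ examples suffice.

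#### 1.1.2 Theoretical results on typical targets

Throughout, $k_0$ is a sufficiently large absolute constant.

**Theorem 1 (Average-case greediness hierarchy).** *For every fixed $k\ge k_0$ there is $\gamma_k>0$ such that, at depth budget $(1+\gamma_k)h$, Top-$(k+1)$ succeeds and Top-$k$ fails.*

Only the depth budget depends on $k$; the data distribution does not. Theorem 1 follows from a precise estimate of the depth that Top-$k$ needs.

**Theorem 2 (Exchange rate between choices and depth).** *There are positive constants $\alpha_1,\alpha_2,\dots$ with the following properties.*

1. *For every fixed $k\ge k_0$, Top-$k$ succeeds at depth $(1+\alpha_k+k^{-1.9})h$.*
2. *For every fixed $k\ge1$ and $\varepsilon>0$, Top-$k$ fails at depth $(1+\alpha_k-\varepsilon)h$.*
3. *For $k\ge k_0$, we have $0.4791<\alpha_k\sqrt k<0.4793$ and $\alpha_k-\alpha_{k+1}=\Omega(k^{-3/2})$.*

So Top-$k$ learns almost every tree with $s=2^h$ leaves in polynomial time, using at most $s^{1+0.48/\sqrt k}$ leaves. Halving the excess depth takes about four times as many choices. On the other hand, given the target's true depth as its budget, no constant number of choices does appreciably better than guessing.

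Our last result locates the point where the excess depth stops growing with $h$.

**Theorem 3 (Bounded excess depth).** *If $k=\omega(h^2)$, then Top-$k$ succeeds at depth $h+g$ for every $g=g(h)\to\infty$. If $k=o(h^2)$, then it fails at depth $h+g$ for some $g\to\infty$.*

We have not computed $k_0$, and our proof makes it large. For small $k$ we prove only the lower bound.

## 2 Related work

**Separations between tree learners.** The closest work is [BLP+23], described above. Later separations for lookahead methods [BMRS25, WMB+26] also use purpose-built mixtures. To our knowledge, no separation between levels of Top-$k$ was known for random targets.

**Guarantees for top-down algorithms.** Blanc, Lange, and Tan [BLT20] give quasipolynomial size bounds for greedy splitting by influence, extended to product distributions in [SGBH26]. Blanc, Lange, Qiao, and Tan [BLQT21a] show that $\mathrm{poly}(h)$ choices ranked by influence suffice. Influence and impurity gain give the same ranking for monotone targets, but a random tree is not monotone. In the smoothed setting, impurity-based greedy algorithms learn juntas [BDM20] but can need exponential depth on decision trees [BLQT21b]. Theorem 2 gives polynomial size with constantly many choices and ordinary impurity scores.

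**Learning random trees.** Jackson and Servedio [JS05] properly learn random logarithmic-depth trees in polynomial time, with an algorithm designed for that task. Our model follows theirs. Learnability is thus known, and our results concern what Top-$k$ does on these targets.

**Techniques.** We use a Peierls-type count of connected sets, as in percolation theory, and the Fourier analysis of harmonic sums familiar from digital trees [FGD95].

## 3 Top-$k$ on a random tree

### 3.1 Background: scores and correlations

After some features have been queried, let $\mu$ be the mean of the restricted function and $c_i$ its correlation with $x_i$. Under an impurity function $\mathcal G$, feature $i$ has score

$$\mathcal G\Big(\frac{1+\mu}2\Big)-\frac12\mathcal G\Big(\frac{1+\mu+c_i}2\Big)-\frac12\mathcal G\Big(\frac{1+\mu-c_i}2\Big).$$

This is strictly increasing in $|c_i|$ (compare [BLT20, Proposition 7.7]). Both $\mu$ and $c_i$ are multiples of $2^{-h}$, so unequal scores have a positive minimum gap. For entropy and Gini the gap is $2^{-O(h)}$.

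By Hoeffding's inequality and a union bound over subcubes, a large sample has two properties with probability $1-o(1)$. It ranks features with unequal $|c_i|$ correctly at all nodes of depth at most $D$. It also estimates the accuracy of every depth-$D$ tree to within $o(1)$. We assume both.

The **candidates** at a node are then $k$ features of largest $|c_i|$, with ties broken arbitrarily. As in [BLP+23], features are not repeated along a path. Their search-space lemma says that Top-$k$ maximizes training accuracy over trees within the depth budget that query only candidates.

To handle ties, call feature $i$

- **eligible** if fewer than $k$ features $j$ have $|c_j|>|c_i|$;
- **safe** if $c_i\ne0$ and fewer than $k$ other features $j$ have $|c_j|\ge|c_i|$.

Safe features are candidates, and candidates are eligible. A **top feature** is a candidate of maximum $|c_i|$.

### 3.2 Basic properties of random trees

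We identify internal nodes with their features and write $T_u$ for the subtree rooted at $u$. Querying a node replaces it by the selected child subtree. The result of all queries so far is the **current tree**, and its internal nodes are **live**.

**Claim 1 (Effect of a query).** *Suppose a live node $w$ is queried with answer $b$. The correlation of each live ancestor changes by $\sigma bc_w$, where $\sigma\in\{\pm1\}$ is the side of that ancestor containing $w$. The correlations of surviving descendants double. Those of other surviving nodes do not change.*

*Also, the correlations within a subtree of the current tree are a common positive multiple of those computed in that subtree alone.*

*Proof.* A live node at current depth $j$, whose child subtrees have means $\mu_+$ and $\mu_-$, has correlation $2^{-j}(\mu_+-\mu_-)/2$. Each assertion follows from this formula. ∎

Let $\mathrm{ht}(v)$ be the height of $v$ in $T$, and let $S_{v\pm}$ be the sums of the labels under its two children. Set

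$$Z_v=2^{-\mathrm{ht}(v)/2}(S_{v+}-S_{v-}).$$

These Haar coefficients are orthonormal linear forms in the labels, and $\Pr[|Z_v|\ge t]\le2e^{-t^2/2}$. In $T_u$, up to a common factor that we drop, a node $v$ at distance $j$ from $u$ has

$$c_v=2^{-j/2}Z_v.\tag{1}$$

**Definition 2 (Types of nodes).** The following notions refer to $T_u$ alone.

- The node $u$ is **hidden** if it is not eligible.
- A child $v$ is a **key** for $u$ if $v$ is eligible and, after either answer to $v$, so is $u$.
- The node $u$ is **stubborn** if it is hidden, has no key, and has no hidden child.

The **toll** $\tau(u)$ is $\frac34$ if $u$ is stubborn, $\frac12$ if it is otherwise hidden, and $0$ if it is not hidden.

Call a sequence of queries safe if, for all answers, each query is safe when its turn comes, where nodes that are no longer live are skipped. The node $u$ is **routine** if one of the following holds in $T_u$, and **exceptional** otherwise.

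- **(R1)** $u$ is safe.
- **(R2)** $u$ is hidden, and the sequence $(v,u)$ is safe for some child $v$.
- **(R3)** $u$ is hidden, has no key, and has height at least $3$, and $(w,u,v)$ is safe for every child $v$ of $u$ and every child $w$ of $v$.

The **Gaussian tree** is the infinite binary tree with independent standard Gaussian $Z_v$, correlations given by (1), and queries acting as in Claim 1. Let $p_k$, $q_k$, and $e_k$ be the probabilities that its root is hidden, stubborn, and exceptional. Define

$$\alpha_k=\frac{p_k}2+\frac{q_k}4>0.$$

**Lemma 2 (Frequencies along a path).** *Fix $k$ and a root-to-leaf path of $T$. The fractions of its nodes that are hidden, stubborn, and exceptional converge in probability to $p_k$, $q_k$, and $e_k$.*

The proof is in Appendix A. By symmetry, these fractions have the same distribution for every path.

## 4 Theoretical bounds on the value of a choice

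Let $u_0,\dots,u_h$ be the path of the input $x$ in $T$. A query is **wasted** if it is not to a node of this path.

**Intuition.** In the Gaussian tree, about $1/(t^2\ln2)$ nodes have $|c_v|>t$. The root is therefore hidden roughly when $|Z_u|<1/\sqrt{k\ln2}$, which has probability about $0.958/\sqrt k$. Top-$k$ must then query a descendant first, wasting that query at least half of the time. Querying a child shifts the root's correlation and usually makes it a candidate. This suggests a cost of $0.479/\sqrt k$ per level.

There are two difficulties. First, one extra choice saves only about $k^{-3/2}$ per level. This is also the probability that a node and both its children have small coefficients, so that case must be priced exactly. Stubborn nodes serve this purpose. Second, for fixed $k$, arbitrarily bad local configurations occur with positive frequency along the path. We need a procedure that recovers from them using only candidates.

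### 4.1 Proof of Theorems 1 and 2

The following three lemmas are proved in Appendix B.

**Lemma 3 (The Gaussian constants).** *For large $k$, part 3 of Theorem 2 holds and $e_k=O(k^{-1.96})$.*

**Lemma 4 (Top-$k$ succeeds).** *For every fixed $k\ge k_0$, Top-$k$ succeeds at depth $(1+\alpha_k+k^{-1.9})h$.*

**Lemma 5 (Top-$k$ fails).** *Let $k=k(h)$, let $W=W(h)\to\infty$, and fix $\varepsilon\in(0,1)$. Suppose that $\sum_{i\le h-2\sqrt h}\tau(u_i)\ge W$ with probability $1-o(1)$ over $f$ and $x$. Then with probability $1-o(1)$ over $f$, every tree of depth at most $h+(1-\varepsilon)W$ that queries only eligible features has accuracy at most $\frac12+o(1)$.*

Lemmas 4 and 3 give parts 1 and 3 of Theorem 2. By Lemma 2, the hypothesis of Lemma 5 holds with $W=\beta h$ for any constant $0<\beta<\alpha_k$, which gives part 2.

For Theorem 1, take $\gamma_k=\alpha_{k+1}+(k+1)^{-1.9}$. Top-$(k+1)$ succeeds by part 1. For large $k$, part 3 gives $\gamma_k<\alpha_k$, so Top-$k$ fails by part 2. ∎

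### 4.2 Proof of Theorem 3

**Top-$k$ succeeds when $k=\omega(h^2)$.** Fix $u$, and let $t=C/\sqrt k$ for a large constant $C$. The number of nodes at distance $j$ below $u$ with $2^{-j/2}|Z_v|\ge t$ is a sum of independent indicators, with mean at most $2^{j+1}e^{-2^jt^2/2}$. Summing means and standard deviations over $j$, the total count has mean $O(t^{-2})\le k/2$ and standard deviation $O(1/t)$. It is therefore below $k$ except with probability $O(1/k)$.

The largest point mass of a sum of $N$ random signs is $O(N^{-1/2})$, so $\Pr[|Z_u|<t]=O(t+2^{-\mathrm{ht}(u)/2})$. Hence every path node of height greater than $\log_2g$ is safe in its own subtree, except with probability $O(h/\sqrt k+g^{-1/2})=o(1)$.

Query these nodes in order. Fewer than $g$ live nodes remain, and we query top features until the function is constant. Markov's inequality over $f$ completes the proof.

**Top-$k$ fails when $k=o(h^2)$.** Increasing $k$ only enlarges the class of trees in Lemma 5, so assume $k\ge h$. Choose $j$ with $16k\le2^j<32k$. For $i\le h/2$, the coefficients at distance $j$ below $u_i$ are independent, and each has absolute value at least $1$ with probability at least $\frac14$. Except with probability $e^{-\Omega(k)}$, at least $k$ of them do. So with probability $1-o(1)$, every such $u_i$ with $|Z_{u_i}|\le1/(6\sqrt k)$ is hidden.

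We use the Berry–Esseen theorem in $\mathbb R^2$ [Ben05]: if independent centered vectors $X_\ell$ have a sum with identity covariance, then the probability that the sum lies in any convex set is within $O(\sum_\ell\mathbb E\|X_\ell\|^3)$ of the Gaussian probability. For a pair $(Z_{u_i},Z_{u_{i'}})$ with $i<i'\le h/2$, this error is $O(2^{-h/4})$. By Chebyshev's inequality, $\Omega(h/\sqrt k)$ of these nodes are hidden with probability $1-o(1)$. Apply Lemma 5 with $W=\Omega(h/\sqrt k)\to\infty$. ∎

## 5 Conclusion

For large $k$, the strict greediness hierarchy is a property of almost every decision tree in our model, and the $k$-th choice saves depth on the order of $h/k^{3/2}$. Two questions remain. Can $k_0$ be taken to be $1$? We do not know whether Top-$1$ or Top-$2$ succeeds at any depth $O(h)$. And does the same exchange rate hold with only $\mathrm{poly}(h)$ features, so that each is reused throughout the target?

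## References

- **[Ben05]** V. Bentkus. A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49, 2005.
- **[BDM20]** A. Brutzkus, A. Daniely, E. Malach. ID3 learns juntas for smoothed product distributions. COLT 2020.
- **[BLP+23]** G. Blanc, J. Lange, C. Pabbaraju, C. Sullivan, L.-Y. Tan, M. Tiwari. Harnessing the power of choices in decision tree learning. arXiv:2310.01551.
- **[BLQT21a]** G. Blanc, J. Lange, M. Qiao, L.-Y. Tan. Properly learning decision trees in almost polynomial time. arXiv:2109.00637.
- **[BLQT21b]** G. Blanc, J. Lange, M. Qiao, L.-Y. Tan. Decision tree heuristics can fail, even in the smoothed setting. arXiv:2107.00819.
- **[BLT20]** G. Blanc, J. Lange, L.-Y. Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. arXiv:1911.07375.
- **[BMRS25]** V. Babbar, H. McTavish, C. Rudin, M. Seltzer. Near optimal decision trees in a SPLIT second. arXiv:2502.15988.
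- **[FGD95]** P. Flajolet, X. Gourdon, P. Dumas. Mellin transforms and asymptotics: harmonic sums. *Theoret. Comput. Sci.* 144, 1995.
- **[JS05]** J. Jackson, R. Servedio. Learning random log-depth decision trees under the uniform distribution. *SIAM J. Comput.* 34(5), 2005.
- **[SGBH26]** A. Soltani Moakhar, F. Ghahremani, K. Banihashem, M. Hajiaghayi. Decision tree learning on product spaces. arXiv:2605.12983.
- **[WMB+26]** Y. Wang, H. McTavish, V. Babbar, M. Seltzer, C. Rudin. CLARITree: Cholesky and lookahead accelerations for regression with interpretable piecewise linear trees. arXiv:2606.12840.

## A Proofs deferred from Section 3

*Proof of Lemma 2.* Each of the three properties is decided by comparing absolute correlations in $T_u$ after at most two queries in its top three levels. One side of each comparison is the correlation of a live node in those levels. Only finitely many nonzero linear forms in the $Z_v$ occur on that side; call them special.

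Truncate the property by setting $Z_v=0$ at distances greater than $J$ from $u$. Two queries multiply a deep correlation by at most $4$. So truncation changes nothing provided that

1. $2^{-j/2}|Z_v|\le2^{-j/4}$ at every distance $j>J$, and
2. every special form exceeds $4\cdot2^{-J/4}$ in absolute value.

In both $T$ and the Gaussian tree, the first condition fails with probability at most $\sum_{j>J}2^{j+1}\exp(-2^{j/2}/2)$.

By orthonormality and the multivariate central limit theorem, any bounded number of distinct $Z_v$ of height at least $\sqrt h/2$ converge jointly to independent Gaussians, uniformly in the choice of nodes. Consider path nodes of height at least $\sqrt h$. Truncation changes the property of such a node with probability at most $\delta_J+o(1)$, where $\delta_J\to0$ as $J\to\infty$. The same bound holds in the Gaussian tree.

The truncated property depends on the signs of finitely many nonzero linear forms. Its probability therefore converges to the Gaussian value, and its indicators at path nodes more than $J$ apart have covariance $o(1)$. Chebyshev's inequality gives the lemma for the truncated property. Apply Markov's inequality to the number of nodes affected by truncation, and let $J\to\infty$. ∎

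## B Proofs deferred from Section 4

### B.1 Proof of Lemma 3

We work in the Gaussian tree, where ties between live nodes have probability zero. Let $u$ be the root and $Z=Z_u$. Let $\theta_k$ be the $k$-th largest $|c_v|$ over $v\ne u$, so that $p_k=\Pr[|Z|<\theta_k]$.

**Locating $\theta_k$.** The number of $v\neq u$ with $|c_v|>t$ is a sum of independent indicators with mean $\psi(t^2)/t^2-O(1)$, where

$$\psi(s)=\sum_{j\in\mathbb Z}2^js\Pr[Z^2>2^js].$$

The function $y\mapsto\psi(2^y)$ is continuous and has period $1$. With $\omega=2\pi\ell/\ln2$, its $\ell$-th Fourier coefficient is

$$\frac1{\ln2}\int_0^\infty s^{-i\omega}\Pr[Z^2>s]\,ds=\frac{2^{1-i\omega}\,\Gamma(\frac32-i\omega)}{\sqrt\pi\,(1-i\omega)\ln2}.$$

This equals $1/\ln2$ at $\ell=0$. Since $|\Gamma(\frac32-i\omega)|^2=\pi(\frac14+\omega^2)/\cosh\pi\omega$, its modulus is at most $2/(\ln2\sqrt{\cosh\pi\omega})$. Summing over $\ell\ne0$ gives $|\psi\ln2-1|<10^{-5}$.

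Put $t_\pm=(1\pm10^{-4})/\sqrt{k\ln2}$. By Chernoff bounds, $\theta_k\in[t_-,t_+]$ except with probability $e^{-\Omega(k)}$. As $1/\sqrt{2\pi\ln2}=0.47917\ldots$, all limit points of $\sqrt k\,p_k/2$ lie in $[0.47913,0.47923]$.

**Stubborn and exceptional roots.** Let $\eta=k^{-0.49}$. Except with probability $e^{-\Omega(k)}$, at most $k-3$ nodes have $|c_v|\ge\eta$. Assume this, so that those nodes are safe. After a query to a child or grandchild, a node with $|c_v|\ge2\eta$ is one of those nodes or one of at most two ancestors of the query. So it too is safe.

If $u$ is hidden, then $|c_u|<\eta$, and any child with $|c_v|\ge3\eta$ is a key. A hidden root without a key therefore has both children below $3\eta$. This gives $q_k=O(\eta^3)=o(k^{-1/2})$, and the bounds on $\alpha_k\sqrt k$ follow.

Suppose also that all four grandchildren have $|c_w|\ge5\eta$. Querying $w$ leaves both $u$ and the parent $v$ of $w$ above $2\eta$, so both are safe. If $v$ survives the query to $u$, it stays safe by Claim 1. Thus (R3) holds. An exceptional root therefore requires four of the top seven correlations to be below $5\eta$, and $e_k=O(\eta^4)$.

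**The gap.** Condition on the identities and values of the $k$ largest $|c_v|$ over $v\ne u$, with $\theta_k=t\in[t_-,t_+]$. The others are independent, each conditioned to be below $t$.

Let $\delta\le\frac12$. A node at depth $j$, with $a=2^{j/2}t$, exceeds $(1-\delta)t$ with conditional probability $O(\delta(1+a)e^{-a^2/8})$. There are $a^2/t^2$ nodes at that depth, so these probabilities sum over all depths to $O(\delta/t^2)=O(\delta k)$. Take $\delta$ to be a small constant times $1/k$. Then $\theta_k-\theta_{k+1}=\Omega(k^{-3/2})$ with conditional probability at least $\frac12$. Since $Z$ is independent of the other coefficients,

$$p_k-p_{k+1}=\Omega(k^{-3/2}).$$

Now suppose $u$ is stubborn for $k+1$ but not for $k$. It is still hidden and keyless for $k$. So some child is hidden for $k$ but not for $k+1$, an event independent of $Z$. Hence

$$q_{k+1}-q_k\le2(p_k-p_{k+1})\Pr[|Z|<t_+]+e^{-\Omega(k)}=o(p_k-p_{k+1}),$$

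which gives $\alpha_k-\alpha_{k+1}=\Omega(k^{-3/2})$. ∎

### B.2 Proof of Lemma 4

Let $L$ be a large absolute constant with $K:=2^L\ge40L$, and assume $k\ge3K^2$. Call $u$ **bad** if, in $T_u$, some internal node $v$ at distance at least $L$ has $|c_v|\ge|c_u|/4$. Otherwise $u$ is **good**. We first show that bad nodes do not form large clusters.

**Claim 6.** *If $L$ is large enough, every set $A$ of nodes is entirely bad with probability at most $2^{-16|A|}$.*

*Proof.* A bad node $u$ has height greater than $L$. By (1), it is either *small*, meaning $|Z_u|\le4\cdot2^{-L/4}$, or it has a *witness*, meaning a descendant $v$ at some distance $j\ge L$ with $Z_v^2\ge2^{j/2}$. One alternative holds for at least half of $A$. By a union bound over subsets, it suffices to show that each alternative holds throughout a given set $B$ of nodes of height greater than $L$ with probability at most $\delta^{|B|}$, where $\delta\to0$ as $L\to\infty$.

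*Small nodes.* Fewer nodes of $B$ have members of $B$ in both child subtrees than in neither. So at least half of the nodes of $B$ have a child subtree containing no member of $B$. Choose one for each such node. The chosen subtrees are disjoint.

Reveal all labels outside them, and then reveal the chosen subtrees, deepest first. When the subtree chosen for $u$ is reached, all other labels under $u$ are known. By the bound on point masses of a sum of signs, $u$ is small with conditional probability $O(2^{-L/4})$. Multiply these bounds.

*Witnesses.* Orthonormality gives $\mathbb E\exp(\sum_vt_vZ_v)\le\exp(\sum_vt_v^2/2)$. Averaging over independent $t_v\sim N(0,\frac12)$ gives, for any set $V$ of nodes,

$$\mathbb E\exp\Big(\sum_{v\in V}Z_v^2/4\Big)\le2^{|V|/2}.\tag{2}$$

Let $j_v$ be the least $j\ge L$ such that $v$ has an ancestor in $B$ at distance $j$, ignoring $v$ if there is none. Put $X=\sum_vZ_v^2\,\mathbf 1[Z_v^2\ge2^{j_v/2}]$. A witness $v$ serves at most $2\log_2Z_v^2\le L2^{-L/2}Z_v^2$ nodes. So if every node of $B$ has a witness, then $X\ge|B|2^{L/2}/L$.

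On the other hand, expanding the product and using (2),

$$\mathbb Ee^{X/8}\le\mathbb E\prod_v\Big(1+e^{Z_v^2/4-2^{j_v/2}/8}\Big)\le\exp\Big(|B|\sum_{j\ge L}2^{j+1/2}e^{-2^{j/2}/8}\Big)\le e^{|B|}.$$

Markov's inequality finishes the proof. ∎

Let $\rho=k^{-1.95}$, and let $H$ denote binary entropy.

**Claim 7.** *Fix a root-to-leaf path. With probability $1-o(1)$, every union $F$ of at most $\rho h$ disjoint connected sets of nodes, each with its highest node on the path, contains at most $|F|/4+H(\rho)h$ bad nodes.*

*Proof.* Let $b(F)$ count the bad nodes of $F$. Claim 6 gives

$$\mathbb E\,2^{16b(F)}\le\sum_{A\subseteq F}2^{16|A|}\Pr[A\text{ is entirely bad}]\le2^{|F|}.$$

So a given $F$ of size $N$ violates the claim with probability at most $2^{-3N-16H(\rho)h}$. There are at most $2^{H(\rho)h}4^N$ such sets: specify the highest nodes, and then which children of each node belong to its connected set. Sum over $N$. ∎

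**The strategy.** For each $f$, fix any tie-breaking. We give a strategy that queries only candidates and, with probability $1-o(1)$ over $f$ and $x$, determines $f(x)$ within the budget. The error bound is uniform over tie-breaking, so we may take the worst rule for each $f$. Markov's inequality and the search-space lemma then give Lemma 4.

The strategy stops once the current function is constant. Until then it works in phases. Each phase begins with the current tree equal to some $T_u$ in which nothing has been queried. In particular, $u$ lies on the path of $x$.

**Routine phases.** If $u$ is routine, use its safe sequence. In case (R3), choose $v$ to be a hidden child if there is one. In each case the expected number of wasted queries is at most the expected toll of the path nodes queried in the phase:

- In (R1), nothing is wasted.
- In (R2), the expected waste is $\frac12\le\tau(u)$.
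- In (R3), the expected waste is $\frac34$. If no child is hidden, then $\tau(u)=\frac34$. Otherwise $u$ contributes $\frac12$, and $v$ contributes at least $\frac12$ with probability $\frac12$.

There are at most $h$ phases. By Azuma's inequality and Lemma 2, routine phases waste at most $(\alpha_k+o(1))h$ queries with probability $1-o(1)$.

**Repair phases.** If $u$ is exceptional, we *mark* nodes of $T_u$ by three rules, where parents and ancestors refer to $T$:

- Mark $u$ at the start.
- When a node is queried, mark it and its ancestors in $T_u$.
- Whenever a live bad node has a marked parent, mark it.

A live marked node is **pending**. A live unmarked node with a marked parent is a **frontier node**. The pending nodes form the top of the current tree. Every other live node lies in the subtree of a frontier node, which has a good root and contains no queried node. A subtree of the current tree with $s$ pending nodes meets at most $s+1$ frontier subtrees. The definition of good gives:

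> $(\ast)$ If $M>0$ and every frontier node has $|c_v|\le M$, then each frontier subtree has fewer than $K$ nodes with $|c_v|\ge M/4$, all in its top $L$ levels.

The phase ends when nothing is pending, and until then it proceeds in rounds. Write $r$ for the root of the current tree, which is pending.

*Small rounds* are used when fewer than $3K$ nodes are pending. Suppose first that no frontier node has nonzero correlation. Being good, all frontier nodes then have height at most $L$, so fewer than $3K^2$ nodes are live. We finish the whole computation by querying top features, and leave these $O(1)$ queries out of the accounting below.

Otherwise, let $w$ be a frontier node of maximum $|c_w|=M>0$. By $(\ast)$, fewer than $3K^2\le k$ nodes are pending or have $|c_v|\ge M/4$. If $|c_r|\ge M/4$, then $r$ is safe and we query it. If not, query the safe node $w$. Now $|c_r|>3M/4$, and by Claim 1 every node with $|c_v|\ge M/2$ is among those just counted. So $r$ is safe, and we query it.

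A small round thus removes at least one pending node. Apart from bad nodes it marks at most $w$, which is never pending.

*Large rounds* are used when at least $3K$ nodes are pending. Call a live node **heavy** if its current subtree contains at least $K$ pending nodes. As long as no heavy node is a candidate, query a top feature, doing so at most twice. Then query a heavy candidate if there is one, and end the round.

A query to a non-heavy node removes fewer than $K$ pending nodes, so $r$ remains heavy until the last step. By $(\ast)$, the round marks at most $2L$ nodes apart from bad ones.

**Claim 8.** *Given the past, a large round removes at least $K/2$ pending nodes with probability at least $\frac14$.*

*Proof.* One of the two answers to a heavy query removes at least $K/2$ pending nodes. It remains to show that a heavy query occurs with probability at least $\frac12$.

If $c_r=0$ before the first top query, then $c_r\ne0$ after it. So it suffices to consider a query to a non-heavy top feature $w$ when $c_r\ne0$. Let $M=|c_w|$. With probability $\frac12$, the query increases $|c_r|$ by $M$, making it larger than $M$. Suppose it does.

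Every node now above $M$ is an ancestor of $w$, or a descendant that was above $M/2$. The live ancestors are pending and form a chain, so fewer than $K$ of them are non-heavy. Since $w$ was not heavy, $(\ast)$ shows that there are fewer than $K^2$ such descendants. Thus fewer than $k$ non-heavy nodes are above $M$.

Either the heavy node $r$ is a candidate, or all $k$ candidates are above $M$. In both cases some candidate is heavy. ∎

**The cost of all repairs.** Let there be $R$ repair phases, with $n_1$ small rounds and $n_2$ large rounds in total. Let $N$ nodes be marked, of which $b$ are bad. The marked sets of different phases are disjoint and connected, with their highest nodes on the path of $x$. With probability $1-o(1)$, the following all hold:

- $R\le\rho h$, by Lemmas 2 and 3.
- $b\le N/4+H(\rho)h$, by Claim 7.
- At least $n_2/5-\sqrt h$ large rounds each remove at least $K/2$ pending nodes. This follows from Claim 8, Azuma's inequality, and a union bound over the values $n_2\ge5\sqrt h$.

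At most $R+b+2Ln_2$ nodes are ever pending, and each is removed at most once. Hence

$$n_1+\frac K2\Big(\frac{n_2}5-\sqrt h\Big)\le R+b+2Ln_2.$$

Since $K\ge40L$, this gives $n_1+2Ln_2\le R+b+O(\sqrt h)$. Therefore

$$N\le R+b+n_1+2Ln_2\le2\rho h+\frac N2+2H(\rho)h+O(\sqrt h).$$

So $N\le4(\rho+H(\rho))h+O(\sqrt h)\le\frac12k^{-1.9}h$ for large $k$ and $h$. Repairs query only marked nodes. Adding at most $h$ path queries and the waste of the routine phases, the total is at most $(1+\alpha_k+k^{-1.9})h$. ∎

### B.3 Proof of Lemma 5

Let $D=h+(1-\varepsilon)W$ and $m=h-\lceil\sqrt W\rceil$, noting that $W\le h$. Let $\mu_m$ be the mean label under $u_m$, so that $\mathbb E|\mu_m|\le2^{-(h-m)/2}=o(1)$. By Markov's inequality, with probability $1-o(1)$ over $f$, the toll bound holds for a $1-o(1)$ fraction of inputs and $\mathbb E_x|\mu_m|=o(1)$. Fix such an $f$ and any tree as in the lemma.

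For the analysis, continue each computation until all features have been queried, always choosing an eligible one. Call the first query into $T_{u_m}$ the **entry**. We show that the entry usually comes after step $D$.

Let $\mathcal F_i$ be generated by $u_i$ and the values of all features outside $T_{u_i}$. These form a filtration. Given $\mathcal F_i$, the features in $T_{u_i}$ are uniform, and the first one queried, $w_i$, is determined. By Claim 1, $w_i$ is eligible in $T_{u_i}$ alone.

**Many queries are wasted.** For $i\le h-2\sqrt h$, we define a count $Y_i\in\{0,1,2\}$ of wasted queries with $\mathbb E[Y_i\mid\mathcal F_i]=\tau(u_i)$. Write $O_i$ for the child subtree of $u_i$ that $x$ does not enter.

1. If $u_i$ is not hidden, count nothing.
2. If $u_i$ is hidden but not stubborn, then $w_i\ne u_i$. Count $w_i$ if it lies in $O_i$, which has probability $\frac12$.
3. If $u_i$ is stubborn and $w_i$ is at least two levels below it, count $w_i$ if it lies outside $T_{u_{i+2}}$. This has probability $\frac34$.
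4. If $u_i$ is stubborn and $w_i$ is a child, count $w_i$ if it lies in $O_i$. Since $w_i$ is eligible but is not a key, we can fix an answer to it that leaves $u_i$ ineligible. On that answer, the second query into $T_{u_i}$ is determined by $\mathcal F_i$ and is not $u_i$. Count it too if it lies in $O_i$. The expected count is $\frac12+\frac14$.

No query is counted twice. Only case 3 can count a node outside $O_i$. That node lies in $O_{i+1}$, and then $Y_{i+1}=0$ because a stubborn node has no hidden child. Since $i+2\le m$, every counted query precedes the entry.

Sum $Y_i-\tau(u_i)$ until the accumulated toll first reaches $W$ or the indices run out. At most $2W+1$ terms are nonzero. The $i$-th term has mean zero given $\mathcal F_i$ and is $\mathcal F_{i+2}$-measurable, so terms at least two apart are uncorrelated. The sum therefore has variance $O(W)$. With probability $1-o(1)$, at least $W'=\lfloor(1-\varepsilon/2)W\rfloor$ wasted queries precede the entry.

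**Few path nodes can be skipped.** Suppose this happens, and yet the entry occurs by step $D$. Let the entry be the $\ell$-th query to a node of depth at least $m$ in $T$. Let $s$ of the nodes $u_0,\dots,u_{m-1}$ still be unqueried at that time. The earlier $\ell-1$ deep queries were wasted, so $D>m-s+\max(W',\ell-1)$. For large $h$, this gives

$$s\ge\varepsilon W/4+\max(0,\ell-1-W').$$

Given the history, a deep query with $s$ unqueried ancestors above depth $m$ lands in $T_{u_m}$ with probability at most $2^{-s}$. Summing over $\ell$ bounds the probability of this case by $(W'+2)2^{-\varepsilon W/4}=o(1)$.

**Accuracy.** With probability $1-o(1)$, then, the first $D$ queries avoid $T_{u_m}$. This event is $\mathcal F_m$-measurable, and on it so is the tree's prediction. Since $\mathbb E[f(x)\mid\mathcal F_m]=\mu_m$, the accuracy is at most $\frac12+\frac12\mathbb E_x|\mu_m|+o(1)=\frac12+o(1)$. All of these bounds are uniform over the choice of tree. ∎
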